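\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\beh}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\ent}{^{\mathrm{in}}}
\newcommand{\ext}{^{\mathrm{out}}}
\newcommand{\mv}[1]{\textsf{#1}}

\title{Synthesizing Structured Reactive Programs:\\
Smaller Tree Automata, 2EXPTIME-Completeness,\\
and Undecidability without a Delay Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structured reactive program is a while-program over Boolean variables that turns an input stream into an output stream. Given $n$ variables, a delay bound $k$ and an $m$-state nondeterministic B\"uchi automaton for the complement of a specification, Br\"utsch recognizes the correct programs by a deterministic tree automaton with $2^{O(M^2)}$ states, where $M=m\,2^{n+k}$.

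Using nondeterministic tree automata, we reduce both the number of states and the synthesis time to $2^{O(M\log M)}$. For $m\ge 2k$, this number of states is worst-case optimal up to the constant in the exponent, and deterministic automata cannot achieve it. We also prove two results that apply to all algorithms. For every fixed $k\ge1$, deciding whether a correct program over the given variables exists is 2EXPTIME-complete. If no delay bound is given, the problem is undecidable, already for two variables, and this remains so if the program must have some finite delay.
\end{abstract}

\section{Introduction}

The classical solution of the synthesis problem for $\omega$-regular specifications \cite{BL69} produces a finite transition system. Madhusudan \cite{Mad11} asked for a \emph{structured program} over a prescribed set of Boolean variables instead. He showed that the correct programs form a regular set of trees, which makes their existence decidable.

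Br\"utsch \cite{Bru13,Bru15} extended this result to programs whose input and output may drift apart by up to $k$ symbols. Suppose there are $n$ variables and the complement of the specification is given by a B\"uchi automaton with $m$ states. His deterministic bottom-up tree automaton (DTA) summarizes a subprogram by a relation on $\Theta(M)$ configurations, where $M=m\,2^{n+k}$, and so has $2^{O(M^2)}$ states. He also proved that a nondeterministic tree automaton (NTA) needs $2^{2^{n-1}}$ states whenever a correct program exists. This leaves a gap in the exponent. It also leaves open whether an algorithm that looks for just one program could avoid the double exponential, and whether $k$ has to be supplied at all.

Later work has treated variants of the problem. Gerstacker, Klein and Finkbeiner \cite{GKF18} search for programs of bounded size by constraint solving. Krogmeier et al.\ \cite{KMMMV20} prove that the synthesis of Boolean programs is 2EXPTIME-complete when the input includes a grammar that restricts the program text. That lower bound does not cover the present problem, where a specification sees only inputs and outputs. When the number of variables is unrestricted, no delay bound has to be supplied. Holtmann, Kaiser and Thomas \cite{HKT12} showed that a computable amount of lookahead always suffices, and Klein and Zimmermann \cite{KZ16} reduced it to a single exponential for deterministic parity automata.

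In this paper, we first construct an NTA for the correct programs with $2^{O(M\log M)}$ states, which gives a synthesis algorithm with this running time. For $m\ge2k$, we show that NTAs can require $2^{\Omega(M\log M)}$ states and DTAs $2^{\Omega(M^2)}$ states. The construction combines two known ideas. Rankings certify correctness, as in \cite{KV05,SF07,GKF18}, and the automaton stores only an ordering, as in the simulation of two-way alternating word automata by Geffert and Okhotin \cite{GO14}.

We then show that the synthesis problem is 2EXPTIME-complete for every fixed $k\ge1$, with no restriction on the program text. Finally, we show that it is undecidable for two variables if $k$ is not given, in contrast to \cite{HKT12,KZ16}. The obstacle in both reductions is that a program can store any finite amount of information in its control flow. It cannot do so at the head of a loop, however, and our specifications force loop heads to be passed at prescribed moments. Viewing loop heads as small separators is in the spirit of Br\"utsch's lower bound on the number of variables \cite{Bru15} and of graph measures such as entanglement \cite{BG04}.

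\section{Syntax and Semantics of Structured Programs}

We use the language of \cite{Bru13}. Let $\BB=\{0,1\}$, let $B$ be a set of $n\ge1$ Boolean variables, and let $N=2^n$ be the number of valuations. With $b\in B$ and $e$ a Boolean expression over $B$, programs are generated by
\[
p ::= b:=e \mid \texttt{input }b \mid \texttt{output }b \mid p\,\texttt{;}\,p \mid
\texttt{if }e\texttt{ then }p\texttt{ else }p \mid \texttt{while }e\texttt{ do }p .
\]
The following transition graph agrees with the semantics in \cite{Bru13} up to internal steps. Every occurrence $q$ of a subprogram has two locations $q\ent$ and $q\ext$. A \emph{state} consists of a location and a valuation. An atomic program leads from $q\ent$ to $q\ext$ by an input, output or internal transition with the obvious effect. All other transitions are internal and keep the valuation:
\begin{itemize}
\item For $q=q_1\texttt{;}q_2$, they are $q\ent\to q_1\ent$, $q_1\ext\to q_2\ent$ and $q_2\ext\to q\ext$.
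\item For a conditional with branches $q_1,q_2$, they are $q\ent\to q_i\ent$ for the branch selected by the valuation, and $q_i\ext\to q\ext$ for both branches.
\item For a loop with body $q_1$, they are $q\ent\to q_1\ent$ if the condition holds, $q\ent\to q\ext$ if it fails, and $q_1\ext\to q\ent$.
\end{itemize}

An \emph{initial computation} of $p$ is a path that starts at $p\ent$ with all variables $0$. The program is \emph{reactive} if every maximal initial computation reads and writes infinitely often. We write $\beh{p}$ for the set of infinite input/output sequences of initial computations. The program is \emph{$k$-bounded} if, along every initial computation, the numbers of symbols read and written never differ by more than $k$.\footnote{The definition in \cite{Bru13} can also be read as bounding the delay of non-initial computations. Our results hold under that reading too. The programs we construct meet the stronger requirement, our arguments about arbitrary programs use only initial computations, and the footnote in Section~\ref{sec:upper} adapts the automaton.} We assume $k\ge1$ throughout.

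A state is \emph{in} $q$ if its location belongs to $q$ or to a subprogram of $q$. The \emph{ports} of a loop $\ell$ are the $N$ states at $\ell\ent$. A port is \emph{looping} if its valuation satisfies the loop condition. We use two structural facts.
\begin{itemize}
\item[(S1)] A path can leave $q$ only from a state at $q\ext$, and such a state has no successor in $q$. In particular, a path that leaves the body of a loop meets a port of that loop.
\item[(S2)] Let $S$ be a strongly connected set of states that contains a cycle. Then the smallest subprogram $\ell(S)$ containing $S$ is a loop. The set $S$ contains a looping port of $\ell(S)$ and a state at $q\ext$, where $q$ is the body of $\ell(S)$.
\end{itemize}
Fact (S1) is immediate. For (S2), an atomic program has no cycle, and a strongly connected set in a sequence or conditional lies in one of its two parts. So $\ell(S)$ is a loop whose body does not contain $S$, and the rest follows.

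We often describe code by a finite \emph{decision tree} that inspects the current valuation, reads and writes bits, and finally assigns a valuation. Such a tree is a loop-free program over $B$: it branches on the valuation at the start and after every input, so that the location records everything seen so far. Each leaf may be followed by its own copy of further code.

\section{Solving the Synthesis Problem Using Nondeterministic Tree Automata}\label{sec:upper}

A specification $R\subseteq(\BB\times\BB)^\omega$ is given by a nondeterministic B\"uchi automaton (NBA) $\A$ for its complement. A program over $B$ is \emph{correct} if it is reactive and $k$-bounded and satisfies $\beh{p}\subseteq R$. The synthesis problem asks for a correct program, given $\A$, $B$ and $k$. We identify programs with their syntax trees.

\begin{theorem}\label{thm:upper}
Let $\A$ have $m$ states, and let $M=m\,2^{n+k}$. An NTA with $2^{O(M\log M)}$ states that accepts exactly the correct programs can be constructed in time $2^{O(M\log M)}$. Within the same time, one can decide whether a correct program exists and, if so, compute one of minimal height, represented with shared subtrees.
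\end{theorem}

We first express correctness as a property of a graph. Make $\A$ complete by adding a rejecting sink. A \emph{monitor state} is either a special symbol $\star$ or a triple $(s,u,v)$. As in \cite{Bru13}, $s$ is a state of $\A$, and $u,v\in\BB^{\le k}$ are the input and output that $\A$ has not yet consumed. At least one of these two words is empty. There are $M'=O(M)$ pairs of a valuation and a monitor state.

The vertices of the graph $G(q)$ are the pairs $(z,c)$ of a state $z$ in $q$ and a monitor state $c$. Each transition $z\to z'$ in $q$ contributes the following edges, some of which are \emph{marked}.
\begin{itemize}
\item An internal transition gives unmarked edges from $(z,c)$ to $(z',c)$ and to $(z',\star)$ for all $c\ne\star$. It also gives a marked edge from $(z,\star)$ to $(z',\star)$.
\item An input or output transition updates $c=(s,u,v)$ by appending its symbol to $u$ or $v$. If both words are now nonempty, their first symbols are removed and $\A$ takes any transition on this pair. Each result $c'$ gives an edge from $(z,c)$ to $(z',c')$, which is marked if $\A$ has just entered a final state. If the update would leave a word longer than $k$, we put a marked self-loop at $(z,c)$ instead.
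\end{itemize}
The \emph{initial vertex} of $G(p)$ consists of the initial states of $p$ and $\A$ with $u=v=\varepsilon$.

The program $p$ is correct iff neither a vertex at $p\ext$ nor a cycle with a marked edge is reachable from the initial vertex. Indeed, since $\A$ is complete, one of the self-loops is reachable iff $p$ is not $k$-bounded. A $k$-bounded program fails to be reactive iff it can terminate or reach a cycle of internal transitions, and the latter is detected by $\star$. For a reactive $k$-bounded program, the paths from the initial vertex with infinitely many marked edges correspond to the accepting runs of $\A$ on $\beh{p}$.

A \emph{ranking} of a graph is a partial map from its vertices to $\mathbb{Q}$ whose domain is closed under successors, and which does not increase along edges and strictly decreases along marked edges. Then $p$ is correct iff $G(p)$ has a ranking whose domain contains the initial vertex and no vertex at $p\ext$. For the forward direction, map each reachable vertex to the largest number of marked edges on a path starting there.

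The \emph{order signature} of a ranking of $G(q)$ records which of the $2M'$ vertices at $q\ent$ and $q\ext$ are in the domain, and how their ranks compare. There are at most $(2M'+1)^{2M'}$ order signatures. These are the states of our NTA at statement nodes. At expression nodes it computes one of the $2^N$ truth tables.

The \emph{local graph} of a statement node consists of the vertices at the locations of that node and of its at most two immediate subprograms, with the edges contributed by the node itself. It depends only on the label of the node and the truth table of its expression, if there is one. The NTA has a transition for a tuple of order signatures iff some ranking of the local graph induces all of them.

\begin{lemma}
The NTA can reach an order signature $\theta$ at $q$ iff $G(q)$ has a ranking with order signature $\theta$.
\end{lemma}

\begin{proof}
We use induction on $q$. A ranking of $G(q)$ restricts to rankings of the local graph and of the graphs $G(q_i)$ of the immediate subprograms. This gives a run.

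Conversely, a run provides a ranking $\rho$ of the local graph and, by induction, rankings $\rho_i$ of the graphs $G(q_i)$. On the vertices at $q_i\ent$ and $q_i\ext$, the maps $\rho$ and $\rho_i$ have the same domain and induce the same order. After composing $\rho_i$ with an increasing bijection of $\mathbb{Q}$, they agree there. The graphs share no other vertices, and every edge of $G(q)$ belongs to one of them. Hence the union of the maps is a ranking of $G(q)$.
\end{proof}

An order signature is accepting if its domain contains the initial vertex and no vertex at the exit location.\footnote{To bound the delay of non-initial computations as well, add monitor states $-k,\dots,k$ that count inputs minus outputs, with a marked self-loop on overflow. Require every ranking to be defined on all vertices with counter $0$.} A local graph has at most $6M'$ vertices. So the transitions are found by enumerating $(6M'+1)^{6M'}$ partial maps for each label and truth table. The usual emptiness test takes time polynomial in the NTA and returns an accepted tree of minimal height with shared subtrees. This proves Theorem~\ref{thm:upper}.

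\section{Lower Bounds for the Size of the Tree Automata}

For $m\ge2k$, the exponent in Theorem~\ref{thm:upper} is optimal up to a constant factor, and nondeterminism is needed to reach it.

\begin{theorem}\label{thm:size}
Let $n,k\ge1$, $m\ge2k$ and $M=m\,2^{n+k}$. There is an $m$-state NBA $\A$ such that every NTA accepting exactly the correct programs has at least $(M/4)!$ states, and every such DTA has at least $2^{M^2/16}$ states.
\end{theorem}

\begin{proof}
The states of $\A$ are the residues modulo $m$. All are final, and $1$ is initial. The automaton moves from $s$ to $s+1$ on $(0,0)$, and also on $(1,1)$ if $s\ne0$. It has no other transitions. Thus a sequence violates $R$ iff the unique run survives forever.

Let $T$ be the set of triples $(\sigma,s,u)$ with $\sigma$ a valuation, $1\le s\le m-k$ and $u\in\BB^{k-1}$. Such a triple describes a moment at which the valuation is $\sigma$, the run is in state $s$, and the output is ahead of the input by $u$. We have $|T|=(m-k)2^{n+k-1}\ge M/4$.

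To \emph{play} a word means, for each of its bits, to read an input and then write that bit. To \emph{ask for a bit} means to read a bit, write the same bit, and play $0^{m-1}$. A run in a nonzero state can survive this with either answer, and then returns to that state. For $E\subseteq T\times T$, let $p_E$ be the following decision tree.
\begin{enumerate}
\item Inspect the valuation $\sigma$ and read a word $x\in\BB^{k-1}$.
\item Ask for enough bits to name a pair $(\gamma,\gamma')\in T\times T$, where every answer names some pair. Write $\gamma'=(\sigma',s',u')$.
\item If $(\gamma,\gamma')\in E$ and $\gamma=(\sigma,s,x)$ for some $s$, play the word of length $m$ whose only $0$ is at the position where a run starting in $s+k-1$ is in state $0$. Then play as many zeros as lead from $s+k-1$ to $s'$. In all other cases, play $1^m$.
\item Write $u'$ and assign $\sigma'$.
\end{enumerate}
Suppose $p_E$ starts at $(\sigma,s_0,u)\in T$. The run survives step 1 iff $x=u$, and is then in the nonzero state $s_0+k-1$. During the first $m$ letters of step 3 it is in state $0$ exactly once. So it can survive iff $\gamma=(\sigma,s_0,u)$ and $(\gamma,\gamma')\in E$. Hence the surviving executions of $p_E$ realize exactly the relation $E$.

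For nonempty $U\subseteq T$, let $p_U$ similarly ask for an element of $U$ and move there from the initial situation. The program
\[
P(U,E,F)\;=\;p_U\,\texttt{; while true do }(p_E\,\texttt{;}\,p_F)
\]
is reactive and $k$-bounded. It is correct iff no infinite path from $U$ alternates between $E$-edges and $F$-edges.

For each strict linear order $<$ on $T$, fix an accepting run of the NTA on $P(T,<,<)$. If two different orders $<$ and $<'$ gave the same state at the root of $p_E$, the NTA would accept $P(T,<',<)$. That program is incorrect, since $\gamma<'\gamma'<\gamma$ for some $\gamma,\gamma'$. So there are at least $|T|!$ states.

If $(\gamma,\gamma')\in E\setminus E'$, take $U=\{\gamma\}$ and $F=\{(\gamma',\gamma)\}$. Then $P(U,E',F)$ is correct and $P(U,E,F)$ is not. So a DTA reaches different states on the $2^{|T|^2}$ programs $p_E$.
\end{proof}

\section{Lower Bound for the Complexity of the Synthesis Problem}\label{sec:hard}

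Theorem~\ref{thm:size} concerns automata for the set of all correct programs. We now show that deciding whether this set is empty is hard in itself.

\begin{theorem}\label{thm:hard}
For every fixed $k\ge1$, the following problem is 2EXPTIME-complete: given an NBA for the complement of a specification and a list $B$ of variables, decide whether there is a correct program over $B$.
\end{theorem}

Membership follows from Theorem~\ref{thm:upper}, and already from \cite{Bru13}. For hardness, we start with a device that is used again in Section~\ref{sec:undec}.

\paragraph{Forcing a program to remember.}
Cut the input/output sequence into \emph{steps} of two positions. The two input bits of a step are its \emph{data bit} and its \emph{control bit}, in this order. An input or computation is \emph{normal} if all its control bits are $0$. Steps are grouped into \emph{rounds}. Each round has a \emph{hub}, taken from a finite set, and its first $r$ data bits are its \emph{lane}. In both reductions, the hub of a round is determined by the time the program has read the input of all earlier rounds.

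The \emph{place} of a finite normal initial computation is the pair $(h,w)$, where $h$ is the hub of the round containing the next input bit, and $w$ is the part of its lane read so far. An output sequence \emph{announces} $x_1\cdots x_l\in\BB^l$ if $11$ occurs infinitely often and almost all occurrences are followed by $0x_10x_2\cdots0x_l$. We fix a binary code of uniform length for the pairs of a place and a bit. Our only requirement on inputs that are not normal is the following.
\begin{itemize}
\item[(Q)] If the first control bit $1$ occurs in a step with data bit $a$, and $P$ is the place before that step, then the output announces the code of $(P,a)$.
\end{itemize}
A program that knows its place can satisfy (Q) by entering a loop that alternately reads and writes, and outputs $(110x_1\cdots0x_l0)^\omega$.

\begin{lemma}\label{lem:place}
In a reactive program satisfying \textup{(Q)}, all normal initial computations ending in the same state have the same place, and their input lengths have the same parity.
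\end{lemma}

\begin{proof}
Extend two such computations by the same infinite input. The outputs have a common suffix, so they announce the same pair. For the extension $01^\omega$, the announced bit is the parity. For the extension $1^\omega$, the announced pair determines the place, once the parity is known.
\end{proof}

When analyzing such a program, we discard all states and transitions that lie on no normal initial computation. Every state then has a place, and in particular a hub. A \emph{round state} is a state with a place $(h,\varepsilon)$ that is about to read an input. The input of a round determines a path from one round state to the next, which we also call a round.

\paragraph{The specification.}
By \cite{CKS81}, 2EXPTIME is alternating exponential space. Fix an alternating machine with exponential space, and an input word. For a suitable $n\ge2$ polynomial in the input length, put $K=N-1=2^n-1$ and write configurations as words $x_1\cdots x_{K-1}$, with $x_0=x_K=\#$. We may assume that every configuration has successors numbered $0$ and $1$, and that a configuration is \emph{final} iff its last symbol belongs to a fixed set of accepting symbols.

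For bits $b,e$, let $\mathit{next}_{b,e}(x)$ be successor $b$ if $x$ is universal, and successor $e$ otherwise. Its $t$-th symbol is a fixed function $f(b,e,x_{t-1},x_t,x_{t+1})$. The \emph{accepted} configurations form the least set that contains the final ones and contains $x$ whenever, for each $b$, it contains $\mathit{next}_{b,e}(x)$ for some $e$.

An \emph{index} is a residue modulo $3K$. The indices form three \emph{blocks} $\{1,\dots,K\}$, $\{K+1,\dots,2K\}$ and $\{2K+1,\dots,3K\}$. The \emph{column} of an index is its position in its block, from $1$ to $K$. There are three kinds of hubs.
\begin{itemize}
\item The \emph{start hubs} are $s_0,\dots,s_N$. They have no index.
\item The \emph{initial hubs} are $\iota_0,\dots,\iota_{K-1}$. The hub $\iota_t$ has index $t$ and bits $(0,0)$. For $t\ge1$, its \emph{symbol} is the $t$-th symbol of the initial configuration.
\item A \emph{working hub} has an index and two bits $(b,e)$. In column $K$ it is called a \emph{junction} and has a flag that says whether it is \emph{final}. In the other columns it has a \emph{window} $(y^-,y,y^+)$, and its symbol is $f(b,e,y^-,y,y^+)$. We require $y^-=\#$ in column $1$ and $y^+=\#$ in column $K-1$.
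\end{itemize}
Let $h$ be a working hub with index $i$ and column $t$, and let $1\le j\le K$. A hub $h'$ with index $i-j$ \emph{precedes $h$ at distance $j$} if the following hold.
\begin{itemize}
\item[(P1)] If $j<t$, then $h'$ and $h$ have the same bits.
\item[(P2)] If $j=1$ and $1<t<K$, then $h'$ is a working hub, and the last two entries of its window are the first two entries of the window of $h$.
\item[(P3)] If $j=K$ and $t<K$, then the symbol of $h'$ is the middle entry of the window of $h$.
\item[(P4)] If $j=1$ and $t=K$, then $h$ is final iff the symbol of $h'$ is accepting.
\end{itemize}

The first round has hub $\iota_0$. In each round the input supplies a lane of $r=n+1$ bits and then a \emph{move}. The program chooses the next hub according to the following table. Moves that are not available count as \mv{stay}.
\begin{center}
\begin{tabular}{lll}
current hub $h$ & move & next hub\\ \hline
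any & \mv{stay} & $h$\\
initial & \mv{start} $i$ & $s_i$\\
start & \mv{init} $t$ & $\iota_t$\\
start & \mv{forward} $0$ & a working hub with index $K$\\
working & \mv{back} $j$ & a hub that precedes $h$ at distance $j$\\
working, not final & \mv{forward} $b$ & a working hub that $h$ precedes at distance $1$,\\
 & & with first bit $b$ if $h$ is a junction
\end{tabular}
\end{center}
On normal inputs, $R$ requires legal choices and one liveness condition.
\begin{itemize}
\item[(L)] For each block, if infinitely many moves \mv{back} $K$ start in it, then infinitely many \mv{forward} moves end in it.
\end{itemize}

Hubs and moves have codes of polynomial length, and all rounds have the same polynomial length. After the positions of the move, the output contains a \emph{record}. It lists the current hub, the move, the next hub, and the gate values of a polynomial-size circuit that checks legality and computes the six events mentioned in (L). The record is followed by $k$ idle steps. Thus a $k$-bounded program has written the next hub by the time it has read the round. All other data bits and output bits are ignored.

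An error in the records is witnessed by a constant number of positions in two consecutive rounds. An NBA of polynomial size can find such an error, or a violation of (L). To find a violation of (Q), an NBA checks that $11$ occurs only finitely often, or guesses one position of the required announcement and checks that it is wrong infinitely often. This takes only position counters and one stored bit. So an NBA for the complement of $R$ can be built in polynomial time. We show that a correct program over $n$ variables exists iff the initial configuration is accepted.

\paragraph{From acceptance to a program.}
An accepting computation tree yields a finite tree labeled by hubs, in which the index of a node is its depth modulo $3K$. It begins with the path $\iota_0,\dots,\iota_{K-1}$ and a junction $v_0$ with bits $(0,0)$. A junction that follows the symbols of a configuration $x$ is a final leaf if $x$ is final. Otherwise it has one outgoing path for each $b$, consisting of $K-1$ hubs that spell a suitable $\mathit{next}_{b,e}(x)$ and a junction, all with bits $(b,e)$. For $1\le j\le K$, the $j$-th ancestor of a working node precedes it at distance $j$. The program answers \mv{back} $j$ with this ancestor, and \mv{forward} $b$ with the appropriate child.

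Number the valuations $0,\dots,K$, with $0$ the initial one. Give each node the number of its depth modulo $N$. A working node and its $K$ nearest ancestors have distinct numbers. For a working node $v$, let $L_v$ be the loop
\begin{quote}
while the valuation is the number of $v$: perform one round from $v$; assign the number of the resulting node $v'$; if $v'$ is a child of $v$, execute $L_{v'}$.
\end{quote}
The round is a decision tree that alternately reads and writes, and handles (Q) as described above. By induction from the leaves, whenever $L_v$ terminates, the current node is one of the $K$ nearest ancestors of $v$ and the valuation is its number.

A start hub has a loop of the same form with number $K$, which executes $L_{v_0}$ after a \mv{forward} move. The whole program is a \texttt{while true} loop. On valuation $t<K$ it performs a round from $\iota_t$, and after a move \mv{start} $i$ it executes the loop of $s_i$. This program is reactive and $1$-bounded, and its choices are legal.

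To check (L), give a working node of depth $d$ the level $\lceil d/K\rceil$. Between a move \mv{back} $K$ from level $l$ and a later one from a level at least $l$, some \mv{forward} move ends at level $l$. So if only finitely many \mv{forward} moves end in a block, the levels of the moves \mv{back} $K$ from that block eventually decrease strictly. There are then only finitely many such moves.

\paragraph{From a program to acceptance.}
Let $p$ be any correct program over $n$ variables. We set all ignored data bits to $0$ and fix one code for each move. The \emph{exits} of a subprogram $q$ are the states at $q\ext$ that have not been discarded. There are at most $N$ of them. A loop with a looping port has at most $K$ exits, and if it has $K$, then its looping port is unique.

Consider the graph on round states whose edges are the \mv{stay} rounds, with all lanes. A \emph{nest} is the set of all states on the rounds of a bottom strongly connected component of this graph. A nest is strongly connected, and all its states have the same hub. From every round state, \mv{stay} rounds lead to a nest.

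A \emph{$\mu$-link} from a nest $\nu$ to a nest $\nu'$ is a path from a round state of $\nu$ to one of $\nu'$ that consists of one round with move $\mu$ followed by \mv{stay} rounds. Each of its states has the hub of $\nu$ or of $\nu'$. The link \emph{lies in} $q$ if the path and both nests are in $q$.

\begin{lemma}\label{lem:link}
Let $q$ contain all input transitions of a nest $\nu$, and let $\mu$ be a move available at its hub. Then there is a $\mu$-link from $\nu$ to a nest $\nu'$ such that $q$ has an exit with the hub of $\nu'$, or else $\nu'$ and all states of the link outside $\nu$ are in $q$.
\end{lemma}

\begin{proof}
Let $h$ be the hub of $\nu$. As $2^r>N$, there is a lane $\lambda$ such that no exit of $q$ has place $(h,\lambda)$. Take a $\mu$-link that begins with this lane. Until the last lane bit has been read, it coincides with a \mv{stay} round. So it remains in $\nu$ up to that moment, and is then in $q$. Every later state of the link, and every state of $\nu'$, has place $(h,\lambda)$ or the hub of $\nu'$. The claim follows from (S1).
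\end{proof}

A subprogram $q$ is a \emph{frame} for a configuration $x$ if it has two properties. First, it contains a nest, and all its nests have working hubs. Second, there are hubs $h_{-K},\dots,h_{-1}$ with consecutive indices, such that $h_{-K}$ has column $K$, the symbols of the others spell $x$, and every exit of $q$ has one of these hubs or a start hub.

\begin{lemma}\label{lem:first}
The initial configuration has a frame.
\end{lemma}

\begin{proof}
Choose a nest $\nu$ with a start hub such that $\ell(\nu)$ is minimal, and let $q$ be the body of $\ell(\nu)$. Then $q$ contains no nest with a start hub. One of the $N+1$ start hubs, say $s_i$, is not the hub of any exit of $q$. Lemma~\ref{lem:link} for the move \mv{start} $i$ therefore shows that $q$ contains no nest with an initial hub either.

Now apply Lemma~\ref{lem:link} to $\nu$ and the moves \mv{init} $t$. It follows that $q$ has exits with hubs $\iota_0,\dots,\iota_{K-1}$. By (S2) it also has an exit in $\nu$. This accounts for all $N$ exits, so no exit has a working hub. Lemma~\ref{lem:link} for $\nu$ and \mv{forward} $0$ then gives a nest in $q$.
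\end{proof}

\begin{lemma}\label{lem:frame}
Every configuration that has a frame is accepted.
\end{lemma}

\begin{proof}
Let $q$ be a frame for $x$. We use induction on the size of $q$ and may assume that $x$ is not final. Fix $b\in\BB$. It suffices to find a smaller frame for some $\mathit{next}_{b,e}(x)$.

Shift all indices by a multiple of $K$ so that $h_j$ has index $j$. Call a move \emph{allowed} if it is a \mv{back} move, or \mv{forward} $b$ from an index in $\{0,\dots,K-1\}$. For a subprogram $q'$ of $q$, let $H(q')$ be the graph whose vertices are the nests in $q'$ and whose edges are the links with allowed moves that lie in $q'$. Lemma~\ref{lem:link} implies:
\begin{itemize}
\item[(A)] If an allowed move is available at a nest in $q'$, and no exit of $q'$ has the index to which this move leads, then $H(q')$ has an edge with this move from that nest.
\end{itemize}

Let $\F_0$ be a bottom strongly connected component of $H(q)$. We claim that its indices lie in $\{0,\dots,K\}$. Otherwise it has a nest with an index in $\{K+1,\dots,3K-1\}$. The move \mv{back} $K$ leads from there into $\{1,\dots,2K-1\}$, where $q$ has no exit. By (A), this move occurs on a cycle of $\F_0$. Nests are strongly connected by \mv{stay} rounds, so this gives a reachable cycle of $p$. All its \mv{forward} moves end in the block $\{1,\dots,K\}$, while the move \mv{back} $K$ starts in another block. This contradicts (L).

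Starting from $q_0=q$ and $\F_0$, we construct hubs $h_t$ for $t=0,\dots,K$, maintaining this invariant:
\begin{quote}
Every exit of $q_t$ has a start hub or one of the hubs $h_{-K},\dots,h_{t-1}$. Moreover, $\F_t\subseteq\F_0$ is a bottom strongly connected component of $H(q_t)$ whose indices lie in $\{t,\dots,K\}$.
\end{quote}
Note that the indices $-K,\dots,K$ are distinct modulo $3K$. Let $S$ be the set of states of all nests and edges of $\F_t$, and let $\ell=\ell(S)$. By (A) for \mv{back} $1$, the component $\F_t$ has a nest with index $t$. Let $\nu$ be any such nest. Then $\ell(\nu)$ is contained in $\ell$, which is contained in $q_t$.

No link with move \mv{back} $j$ from $\nu$ lies in $q_t$, because its target would belong to $\F_t$ and have index $t-j$. So every such link, or its target nest, contains an exit of $q_t$. No exit has index $t$, so the target has hub $h_{t-j}$. Consequently,
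\begin{equation}\label{eq:prec}
h_{t-j}\text{ precedes the hub of }\nu\text{ at distance }j\qquad(1\le j\le K).
\end{equation}
These links do not lie in $\ell(\nu)$ either. By Lemma~\ref{lem:link}, the loop $\ell(\nu)$ has exits with the $K$ hubs $h_{t-K},\dots,h_{t-1}$. Hence it has no other exits and just one looping port, which belongs to $\nu$ by (S2). The strongly connected set $S$ contains $\nu$ and none of these exits, so $\ell(\nu)=\ell$. Thus all nests of index $t$ in $\F_t$ contain the unique looping port of $\ell$. Let $h_t$ be their common hub.

Suppose $t<K$. The hub $h_t$ is not final; for $t=0$ this follows from \eqref{eq:prec} and (P4). By (A) for \mv{forward} $b$, there is a nest of index $t+1$ in $\F_t$. It does not contain the looping port of $\ell$, so by (S2) it is in the body of $\ell$. Let $q_{t+1}$ be this body, and let $\F_{t+1}$ be a bottom component of $H(q_{t+1})$ reachable from that nest. Then $\F_{t+1}\subseteq\F_t$. It has no nest of index $t$, since those contain a port of $\ell$. An exit of $q_{t+1}$ leads by internal transitions to the looping port or to an exit of $\ell$, so its hub is one of $h_{t-K},\dots,h_t$. The invariant is preserved.

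Every nest of $\F_0$ is reachable within $\F_0$ from a nest of index $0$. An edge from index $0$ to a positive index sets the first bit to $b$, and edges between positive indices preserve the bits by (P1). So $h_1$ has bits $(b,e)$ for some $e$. By \eqref{eq:prec} and (P1)--(P3), each $h_t$ with $1\le t<K$ has these bits and the window $(x_{t-1},x_t,x_{t+1})$. The symbols of $h_1,\dots,h_{K-1}$ therefore spell $\mathit{next}_{b,e}(x)$.

The loop $\ell$ obtained for $t=K$ is a proper subprogram of $q$. It contains a nest, and its exits have the hubs $h_0,\dots,h_{K-1}$. It is thus a frame for $\mathit{next}_{b,e}(x)$.
\end{proof}

Lemmas~\ref{lem:first} and~\ref{lem:frame} complete the proof of Theorem~\ref{thm:hard}.

\section{Undecidability without a Delay Bound}\label{sec:undec}

We now show that the parameter $k$ cannot be removed from Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:undec}
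Let $|B|=2$. Given an NBA for the complement of $R$, it is undecidable whether some reactive program $p$ over $B$ satisfies $\beh{p}\subseteq R$. The same holds if $p$ is required to be $k$-bounded for some $k$. The least such $k$, when it exists, is not bounded by any computable function of the size of the NBA.
\end{theorem}

The last statement follows from the second and Theorem~\ref{thm:upper}. For the first two, we reduce from the following problem. An instance consists of a finite set $\Gamma$ of tiles, some of them \emph{marked}, a relation $V\subseteq\Gamma^2$, and a regular set $C\subseteq\Gamma^*$ of \emph{certificates}. Every certificate begins with a tile $\vdash$, ends with a tile $\dashv$, contains neither elsewhere, and has a marked tile before its last position. The \emph{width} of a word is the position of its first marked tile. A \emph{solution} is a certificate $v$ such that $(v_t,v_{t+s})\in V$ for all $1\le t\le|v|-s$, where $s$ is the width of $v$.

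The existence of a solution is undecidable. To see this, take the usual encoding of halting computations as tilings of a rectangle \cite{vEB97}, with fixed first and last tile, and list the tiles row by row. Mark the tiles of the last column. Let $C$ check the horizontal and border constraints, and let $V$ check the vertical constraint and equality of marks.

The idea is as follows. A program will have to write a certificate without being able to adapt it to its position in the output. The input exhibits two shifted words that cannot both be prefixes of a solution. The program must commit to one of them being different from its output before it learns the position of the certificate.

\paragraph{The specification.}
We use steps, places and (Q) as in Section~\ref{sec:hard}. A \emph{letter} consists of $r$ steps, where $r\ge5$ is large enough for the codes below. The input letters of a round have the form
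\[
\lambda\;\gamma\;\$\;j .
\]
Here the lane $\lambda$ is an arbitrary letter, $\gamma$ is a word over $(\Gamma\cup\{\square\})^2$, and $j\in\{1,\dots,5\}$. We interpret the data bits by fixed surjections, so that every normal input has exactly one such decomposition. Its last round may have an infinite $\gamma$.

The hubs are five \emph{rooms}, numbered $1$ to $5$, and two \emph{gates} $g_4,g_5$. The first hub is $g_4$. A round from a gate leads to room $j$. A round from a room \emph{stays} in that room if $j\le3$, and \emph{leaves} to $g_j$ otherwise. A \emph{visit} is a maximal sequence of consecutive rounds whose hub is a room.

The output letter $0^{2r}$ is written $\bullet$. Further output letters are the tiles, a filler $\circ$, the \emph{claims} $[1],[2]$, and $\langle0\rangle,\langle1\rangle$. They have distinct codes of the form $11\,0x_1\cdots0x_{r-2}\,00$. In a sequence of these letters, $11$ occurs only at the beginning of a code. So the letters other than $\bullet$ can be recognized without knowing the letter boundaries.

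The two components of $\gamma$ are its \emph{tracks} $1$ and $2$. We call $\gamma$ \emph{faulty} if its tracks are, in some order, $y$ and $\square^sy'$ with $s\ge0$ and $y,y'\in{\vdash}\Gamma^*$, and one of the following holds:
\begin{itemize}
\item $y$ and $y'$ are different certificates, or
\item $s$ is the width of $y$, and $(y'_{t-s},y_t)\notin V$ for some $t>s$.
\end{itemize}
This is a regular property, since $y'_{t-s}$ and $y_t$ belong to the same letter of $\gamma$. A track \emph{matches} if each of its tiles equals the output letter at the same position. On normal inputs, $R$ requires the following.
\begin{itemize}
\item[(R1)] During a visit with infinitely many rounds, all output letters are $\bullet$.
\item[(R2)] If a visit ends and its first output letter is $\bullet$, then its output has the form
\[
\bullet\cdots\bullet\;[c]\;\langle a\rangle\;v\;{\circ}^5,
\]
where $v\in C$ and $a$ is the first data bit after the visit.
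\item[(R3)] Suppose that a visit as in (R2) has a penultimate round $\lambda\gamma\$j$. If $j\le2$, then $c=j$. If $j=3$ and $\gamma$ is faulty, then track $c$ of $\gamma$ does not match.
\end{itemize}
Together with (Q), this defines an effectively $\omega$-regular specification.

\paragraph{From a solution to a program.}
Let $v$ be a solution and $d=|v|+7$. In a faulty $\gamma$, the words $y$ and $y'$ are not both prefixes of $v$. After each staying round, the program chooses a claim $c$. It takes $c=j$ if $j\le2$. If $j=3$ and $\gamma$ is faulty, it takes a track whose tiles do not form a prefix of $v$. For $|\gamma|>|v|$, any track that does not begin with $\square$ will do. So the claim can be chosen as a function of $j$ and the first $|v|+1$ letters of $\gamma$.

During a visit, the program writes nothing for the first $d$ letters and one $\bullet$ for each further letter. If the visit ends after at most $d$ letters, the program fills it with $\circ$. If it ends later, the program writes its latest claim (any claim if there is none), reads the next data bit $a$, and writes $\langle a\rangle v\,{\circ}^5$. During a gate round it writes one $\circ$ per letter. This behavior has bounded delay and satisfies (R1) and (R2). It satisfies (R3) because $\vdash$ occurs only once in the output of the visit, so that the tiles of a matching track form a prefix of $v$.

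Two variables $b_1,b_2$ suffice to implement this. A round is processed by a decision tree up to the first $d+1$ letters of $\gamma$. If $\$$ has not yet appeared, a loop at the current leaf skips to it, reading and writing one letter per iteration. Then $j$ is read. Everything else that is needed, including the place, is known from the location.

The first $d$ rounds of a visit are unrolled. The remaining rounds are the iterations of a loop with condition $b_1$, with a separate copy for each room. At its head, $b_2$ holds the claim. A leaving round writes the claim, sets $b_1$ to $0$, and stores the gate in $b_2$. The whole program is a \texttt{while true} loop whose body handles one gate round and the following visit. At its head, $b_2$ holds the gate, and $b_1$ says whether $\langle a\rangle v\,{\circ}^5$ is still to be written. Condition (Q) is handled as before.

\paragraph{From a program to a solution.}
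Let $p$ be a reactive program over two variables with $\beh{p}\subseteq R$. We assume nothing about its delay. Lemma~\ref{lem:place} applies, since the hubs depend only on the input.

A \emph{room cycle} is a closed path consisting of staying rounds. One exists, because the input can stay in a room forever. Choose a room cycle $Z$ such that $\ell=\ell(Z)$ is minimal, and let $h$ be its room. From now on, ``port'' means one of the at most four ports of $\ell$. By minimality and (S1):
\begin{itemize}
\item[(B)] Every infinite path that starts in the body of $\ell$ and ends with infinitely many consecutive staying rounds meets a port.
\end{itemize}
Fix a room $h'$ that is not the hub of any port. Then $h'\ne h$, since $Z$ contains a port.

Fix an initial computation that reaches $Z$ and follows it until the first output letter of the current visit has been written. By (R1), this letter is $\bullet$. All computations below extend this one, and ``the visit'' means this visit. Suppose such a computation is still in the visit, at a place $(h,w)$ with $|w|<r$. The input could stay forever, so by (R1) only zeros have been written at the positions from the start of the visit on. The choice of output codes gives:
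\begin{itemize}
\item[(C)] If the visit is later ended, its claim and certificate depend only on the current state and the remaining input.
\end{itemize}

Next we show how to get away from $Z$ without meeting a port. Let $\lambda$ be the lane of a round of $Z$. For $t=1,\dots,5$, take the first $t$ bits of $\lambda$ and flip the last of them. None of these five words is a prefix of another. So one of them is not a prefix of $w$ for any port with place $(h,w)$. Follow $Z$ to the corresponding input statement and read the flipped bit there. The round can now be completed with any $\gamma$ and $j$, and no port is met before its input is finished. We call such a path from that input statement a \emph{detour}.

\begin{lemma}\label{lem:ports}
The loop $\ell$ has exactly four ports: one with place $(g_4,\varepsilon)$, one with place $(g_5,\varepsilon)$, and two ports $z_1,z_2$ with place $(h,\varepsilon)$. Each $z_c$ can be reached during the visit. If it is followed by a leaving round, the claim is $[c]$.
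\end{lemma}

\begin{proof}
Let $g$ be a gate and $a\in\BB$. Take a detour that leaves to $g$, then a round to $h'$ whose lane begins with $a$, and then staying rounds forever. By (B), this path meets a port. Its place must be $(g,w)$, where $w$ is empty or begins with $a$.

Let $c\in\{1,2\}$ and $a\in\BB$. Choose a lane $\lambda'$ beginning with $a$ such that no port has place $(h,\lambda')$. Take a detour ending with $j=c$, and then repeat the round $\lambda'\$c$ forever. By (B), this path meets a port with a place $(h,w)$, where $w$ is a proper prefix of $\lambda'$. Call a port obtained in this way a \emph{$c$-port}. If we complete the lane from there and leave, then (R3) forces the claim $[c]$. By Lemma~\ref{lem:place} and (C), no port is both a $1$-port and a $2$-port.

We have found four disjoint nonempty classes of ports, so each class has exactly one member. That member was obtained for both values of $a$, so its word $w$ is empty. The last assertion now follows from (C).
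\end{proof}

Fix an input $\alpha$ that goes from $g_4$ to $h'$ and continues with staying rounds forever. For $s\ge0$, let $\alpha_s$ consist of a round that leaves to $g_4$ with $|\gamma|=s$, followed by $\alpha$. By (S2), the cycle $Z$ contains one of $z_1,z_2$. Call it $z_c$, and call the other one $z_{c'}$.

\begin{lemma}\label{lem:shift}
The certificate produced from $z_c$ on input $\alpha_s$ does not depend on $s$.
\end{lemma}

\begin{proof}
From $z_c$, the program follows $Z$ to the next input statement, which is in the body of $\ell$. By (B) it then meets a port. By Lemma~\ref{lem:ports}, this is the port $z$ with place $(g_4,\varepsilon)$, and the remaining input is exactly $\alpha$.

At this moment the letter $\langle a\rangle$ of (R2) has not been written completely, since the next data bit can still be chosen freely. So the whole certificate is written afterwards. In the output produced from $z$ on $\alpha$, it extends from the first code of $\vdash$ to the first code of $\dashv$. This output does not depend on $s$.
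\end{proof}

Let $v$ be this certificate, and let $v'$ be the certificate produced from $z_{c'}$ on $\alpha_0$. Assume that $v$ is not a solution. We define a faulty word $\gamma$ and a number $s$.
\begin{itemize}
\item If $v\ne v'$, put $v$ on track $c$ and $v'$ on track $c'$, padding the shorter word on the left with $\square$. Let $s=0$.
\item If $v=v'$, let $s$ be the width of $v$. Put $\square^sv_1\cdots v_{|v|-s}$ on track $c$ and $v'$ on track $c'$.
\end{itemize}
Take a detour ending with $\gamma\$3$, and then repeat the round $\lambda\gamma\$3$. By (B) and Lemma~\ref{lem:ports}, the computation reaches $z_c$ or $z_{c'}$ directly after the input of one of these rounds.

If it reaches $z_{c'}$, continue with $\alpha_0$. The visit ends five letters after $\gamma$, so the certificate $v'$ ends exactly where $\gamma$ ends. The claim is $[c']$, and track $c'$ matches.

If it reaches $z_c$, continue with $\alpha_s$. The certificate is $v$ by Lemma~\ref{lem:shift} and (C), and it ends $s$ letters after $\gamma$. The claim is $[c]$, and track $c$ matches.

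Both cases contradict (R3), so $v$ is a solution. Thus a solution yields a program with bounded delay, and a program with arbitrary delay yields a solution. This proves Theorem~\ref{thm:undec}.

\section{Conclusion}

For a given delay bound, the correct structured programs are recognized by an NTA with $2^{O(M\log M)}$ states, compared with $2^{O(M^2)}$ states for the DTA of \cite{Bru13}. For $m\ge2k$, each exponent is optimal for its type of automaton up to a constant factor. For specifications given by an NBA for the complement, the existence of a correct program is 2EXPTIME-complete for every fixed $k\ge1$. Without a delay bound it is undecidable for two variables.

We have not determined the optimal automaton sizes for $m<2k$. It also remains open whether synthesis without a delay bound is decidable for programs with a single variable.

\end{document}
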